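# Square-Root Acceleration and Finite Termination of Preconditioned Hermitian and Skew-Hermitian Splitting Methods for Positive Semidefinite Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $A$ be a nonsingular matrix of order $n$ whose Hermitian part $H$ is positive semidefinite and has rank $r$. We study the choice of the shift and of the preconditioner in the preconditioned Hermitian and skew-Hermitian splitting iteration with exact inner solves.

With an explicit shift, the iteration accelerated by GMRES or by restarted averaging reduces a weighted residual threefold every $O(\sqrt\kappa)$ steps. Here $\kappa=\max\{1,\|H\|\|A^{-1}\|\}$ is computed after preconditioning. This order is optimal among methods that alternate functions of the two parts of $A$.

For real $A$ with $r\ge1$, some real preconditioner makes the stationary iteration terminate. We determine the least possible number of steps, which is $\lceil n/r\rceil$ or $\lceil n/r\rceil+1$. For complex $A$, the convergence factor can be close to 1 for every preconditioner. We find the optimal factor among preconditioners that complete $H$, and for $1\le r\le(n+1)/3$ we characterize when some preconditioner gives termination. The results are applied to block tridiagonal systems with Hermitian diagonal blocks.

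**Keywords:** Positive semidefinite matrix, Hermitian and skew-Hermitian splitting, GMRES, optimal preconditioner, finite termination.

**AMS(MOS) Subject Classifications:** 65F08, 65F10, 15A21.

## 1 Introduction

We are concerned with the linear system

$$Ax=b,\qquad A\in\mathbf C^{n\times n}\ \text{nonsingular},\tag{1.1}$$

and the splitting $A=H+S$, where $H=\frac12(A+A^*)$ and $S=\frac12(A-A^*)$. The matrix $A$ is called positive (semi)definite if $H$ is. The Hermitian and skew-Hermitian splitting (HSS) iteration of Bai, Golub and Ng [5] alternates between shifted solves with $H$ and with $S$. Its preconditioned form (PHSS) depends on a shift $\alpha>0$ and a Hermitian positive definite matrix $P$.

When $A$ is positive definite, both choices are well understood. A suitable $\alpha$ gives an iteration count governed by the square root of the condition number of $P^{-1}H$, and $\alpha P=H$ gives the solution in one step.

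When $A$ is only semidefinite, that condition number is infinite and $H$ is not an admissible preconditioner. Benzi and Golub [8] proved convergence for generalized saddle-point matrices. Bai, Golub and Li [4] then found the exact convergence criterion for all semidefinite matrices; it is the condition now known as hypocoercivity [1]. They also singled out the choice of $P$ and $\alpha$ as an important and difficult problem, on which the criterion gives no quantitative information.

Optimal parameters and eigenvalue bounds are known for particular saddle-point structures [3, 6, 7, 15]. The GMRES bounds of Spillane [17] need a definite $H$, and Giselsson's square-root rate for operator splitting [11] needs strong monotonicity. Error bounds are known to give linear convergence of splitting methods without that assumption [18], and restarted averaging accelerates such convergence [2]. We know of no earlier square-root bound for general semidefinite matrices.

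In this paper we prove semidefinite counterparts of both facts from the definite case.

- **The shift.** The smallest eigenvalue of $H$ can be replaced by the smallest singular value of $A$, provided that the iteration is accelerated (Theorem 3.2). The criterion of [4] is then unnecessary. One product with $H$ can even replace the solve with $H$ (Theorem 3.3).
- **The preconditioner.** For real $A$ with $H\neq0$ we find the least number of steps in which the stationary iteration can terminate (Theorem 4.2). For complex $A$ there is an obstruction, expressed by the phases of $A$ (Theorem 4.4 and Corollary 4.5).

Throughout, inner systems are solved exactly and $\|\cdot\|$ is the Euclidean norm.

## 2 The Preconditioned HSS Method

**The PHSS Iteration Method.** Starting from $x^{(0)}$, solve for $k=0,1,\dots$

$$\begin{cases}(\alpha P+H)x^{(k+\frac12)}=(\alpha P-S)x^{(k)}+b,\\ (\alpha P+S)x^{(k+1)}=(\alpha P-H)x^{(k+\frac12)}+b.\end{cases}$$

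The iteration matrix is $\mathcal L(\alpha,P)=I-\mathcal M^{-1}A$, where $\mathcal M=\frac1{2\alpha}(\alpha P+H)P^{-1}(\alpha P+S)$ is the PHSS preconditioner. A simultaneous congruence of $A$ and $P$ changes $\mathcal L$ by a similarity. We may therefore replace the pair $(A,P)$ by $(\widehat A,I)$, where $\widehat A=P^{-1/2}AP^{-1/2}=\widehat H+\widehat S$.

Let $A$ be positive semidefinite and $P=I$. Put

$$C=(\alpha I+H)^{-1}(\alpha I-H),\qquad U=(\alpha I-S)(\alpha I+S)^{-1},\qquad T=CU .$$

Then $C$ is a Hermitian contraction, $U$ is unitary, $I+C$ and $I+U$ are invertible, and $\operatorname{range}(I-C)=\operatorname{range}(H)$. Moreover $\mathcal L=(\alpha I+S)^{-1}T(\alpha I+S)$, and

$$\begin{aligned}K:=I-T&=2\alpha(\alpha I+H)^{-1}A(\alpha I+S)^{-1},\\ I+T&=2(\alpha I+H)^{-1}(\alpha^2I+HS)(\alpha I+S)^{-1},\\ U-C&=2\alpha(\alpha I+H)^{-1}A^*(\alpha I+S)^{-1}.\end{aligned}\tag{2.1}$$

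Thus $K$ is the coefficient matrix of the split preconditioned system

$$Kw=2\alpha(\alpha I+H)^{-1}b,\qquad w=(\alpha I+S)x.\tag{2.2}$$

For general $P$, the symbols $C,U,T,K$ and system (2.2) refer to $\widehat A$. We recall the known results for comparison.

**Theorem 2.1** ([4, 5]). *If $A$ is positive definite and the extreme eigenvalues of $\widehat H$ are $\gamma_{\min}$ and $\gamma_{\max}$, then $\alpha=\sqrt{\gamma_{\min}\gamma_{\max}}$ gives*

$$\rho(\mathcal L)\le\frac{\sqrt{\gamma_{\max}}-\sqrt{\gamma_{\min}}}{\sqrt{\gamma_{\max}}+\sqrt{\gamma_{\min}}}.$$

*If $A$ is positive semidefinite, then $\rho(\mathcal L)\le1$, with equality exactly when $\widehat A$ has an eigenvalue on the imaginary axis.*

## 3 Convergence Theorems

In this section $A$ is nonsingular and positive semidefinite, and $P$ is given. Let $0<\sigma\le\gamma$ be any numbers with

$$\|\widehat H\|\le\gamma,\qquad\|\widehat A^{-1}\|\le1/\sigma,\tag{3.1}$$

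and set

$$\kappa=\gamma/\sigma,\qquad\alpha=\sqrt{\sigma\gamma},\qquad m=\lceil6\sqrt\kappa+5\rceil.\tag{3.2}$$

No bound on $S$ is assumed. In the definite case $\sigma=\gamma_{\min}$ is admissible, but much larger values may be admissible too.

Estimating the three factors of $K^{-1}$ separately gives no bound of order $\sqrt\kappa$. The next lemma uses instead the identities

$$B+B^*=2B^*HB=2BHB^*,\tag{3.3}$$

which hold for $B=A^{-1}$.

**Lemma 3.1.** *Let $0\preceq H\preceq\gamma I$, and let $B$ be any square matrix satisfying (3.3) and $\|B\|\le1/\sigma$. With $\alpha$ as in (3.2),*

$$\|(\alpha I-H)B(\alpha I+H)+\alpha I+H\|\le2(\gamma+\alpha).$$

*Proof.* Put $Q=H/\gamma$. By (3.3), both $\|Q^{1/2}B\|^2$ and $\|BQ^{1/2}\|^2$ are at most $\|B\|/\gamma\le\alpha^{-2}$. Also by (3.3), the matrix $W=2H^{1/2}BH^{1/2}-I$ satisfies $W^*W=I$.

For a vector $x$, write $x_0=(I-Q)x$ and $x_1=Q^{1/2}x$. Since $(1-t)^2+t\le1$ on $[0,1]$, we have $\|x_0\|^2+\|x_1\|^2\le\|x\|^2$. Furthermore,

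$$\alpha I+H=\alpha(I-Q)+(\gamma+\alpha)Q,\qquad\alpha I-H=\alpha(I-Q)-(\gamma-\alpha)Q.$$

Hence $Z=(\alpha I-H)B(\alpha I+H)+H$ satisfies

$$\begin{aligned}y^*Zx={}&\alpha^2y_0^*Bx_0+\alpha(\gamma+\alpha)\,y_0^*BQ^{1/2}x_1-\alpha(\gamma-\alpha)\,y_1^*Q^{1/2}Bx_0\\&+y_1^*\Big(\frac{\gamma^2+\alpha^2}{2\gamma}I-\frac{\gamma^2-\alpha^2}{2\gamma}W\Big)x_1 .\end{aligned}$$

The four matrices here, with their coefficients, have norms at most $\gamma$, $\gamma+\alpha$, $\gamma-\alpha$ and $\gamma$. Therefore

$$\|Z\|\le\left\|\begin{pmatrix}\gamma&\gamma+\alpha\\ \gamma-\alpha&\gamma\end{pmatrix}\right\|\le2\gamma+\alpha,$$

and the lemma follows on adding $\alpha I$. □

**Theorem 3.2.** *Let $A$ be nonsingular and positive semidefinite, and assume (3.1) and (3.2). Then:*

*(a) $\|K\|\le2$ and $\|K^{-1}\|\le\sqrt\kappa+1$.*

*(b) The residual norm of (2.2) is reduced by a factor of at least 3 by $m$ steps of GMRES on (2.2). It is also so reduced by replacing $x^{(0)}$ with the mean of the PHSS iterates $x^{(0)},\dots,x^{(m)}$. Both procedures may be restarted.*

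*(c) Unrestarted GMRES for (1.1), right preconditioned by $\mathcal M$ and run in the $P^{-1}$ inner product, gives*

$$\|b-Ax_{jm}\|_{P^{-1}}\le(\sqrt\kappa+1)\,3^{-j}\,\|b-Ax_0\|_{P^{-1}},\qquad j=0,1,\dots$$

*Proof.* We may take $P=I$. The bound on $K$ follows from $\|T\|\le1$. Since $\alpha I+S=(\alpha I-H)+A$, (2.1) gives

$$2\alpha K^{-1}=(\alpha I-H)A^{-1}(\alpha I+H)+\alpha I+H .$$

Lemma 3.1 now proves (a).

The polynomial $p(t)=\frac1{m+1}\sum_{j=0}^m(1-t)^j$ has degree $m$ and $p(0)=1$, and

$$\|p(K)\|=\frac{\|K^{-1}(I-T^{m+1})\|}{m+1}\le\frac{2(\sqrt\kappa+1)}{m+1}\le\frac13.\tag{3.4}$$

Each PHSS step multiplies the residual of (2.2) by $T$. So averaging multiplies it by $p(K)$, and GMRES does at least as well. This proves (b).

For (c), apply $p^j$ to $A\mathcal M^{-1}=(\alpha I+H)K(\alpha I+H)^{-1}$. The condition number of $\alpha I+H$ is at most $\sqrt\kappa+1$. □

The constant in (a) is asymptotically attained. Take $P=I$ and $A=\begin{pmatrix}1&\epsilon\\-\epsilon&0\end{pmatrix}$ with the best $\gamma$ and $\sigma$. As $\epsilon\to0$, the matrix $Z$ tends to $\begin{pmatrix}1&1\\1&1\end{pmatrix}$, so $\|K^{-1}\|\sim\sqrt\kappa$.

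Acceleration is essential. By Theorem 2.1, the stationary iteration can fail even when $\kappa=1$.

We next remove the solve with $\alpha P+H$. The device is a dilation like the one by which O'Connor and Vandenberghe [14] relate the method of [9] to Douglas–Rachford splitting.

**The Product Form of the PHSS Method.** Let $c=(\alpha-\gamma)/(\alpha+\gamma)$. From a pair of vectors $(u,v)$, compute $x$ and a new pair $(u^+,v^+)$ by

$$(\alpha P+S)x=\alpha Pv+\frac\alpha\gamma H(u-v)+b,\qquad u^+=c(2x-u),\qquad v^+=2x-v.$$

Start from $u=v=0$. A cycle consists of $m$ steps, after which the current pair is replaced by the mean of the $m+1$ pairs of that cycle.

**Theorem 3.3.** *Under the hypotheses of Theorem 3.2, let $x_\star=A^{-1}b$. The vector $x$ computed from the pair obtained after $j$ cycles satisfies*

$$\|x-x_\star\|_P\le\sqrt\kappa\,3^{-j}\|x_\star\|_P.$$

*Proof.* Take $P=I$ and $Q=H/\gamma$, and define

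$$V=\begin{pmatrix}Q^{1/2}\\(I-Q)^{1/2}\end{pmatrix},\qquad\widetilde H=\gamma I\oplus0,\qquad\widetilde C=cI\oplus I=(\alpha I+\widetilde H)^{-1}(\alpha I-\widetilde H).$$

Then $V^*V=I$ and $V^*\widetilde HV=H$. The pair $u_\star=(1-\gamma/\alpha)x_\star$, $v_\star=x_\star$ is a fixed point, and it produces $x_\star$.

Let $w$ have the blocks $Q^{1/2}(u-u_\star)$ and $(I-Q)^{1/2}(v-v_\star)$, and let $e=x-x_\star$. One step reads

$$(\alpha I+S)e=\alpha V^*w,\qquad w^+=\widetilde C(2Ve-w)=:\widetilde Tw .$$

The matrix $\widetilde T=\widetilde C\,[VUV^*-(I-VV^*)]$ is a contraction, because the bracket is unitary.

Suppose that $(I-\widetilde T)w=y$, with $e$ defined from $w$ as above. Multiplying by $\alpha I+\widetilde H$ gives

$$2\alpha w=(\alpha I+\widetilde H)y+2(\alpha I-\widetilde H)Ve .$$

Applying $V^*$ then gives $2Ae=V^*(\alpha I+\widetilde H)y$. Hence, with $\widetilde B=VA^{-1}V^*$,

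$$2\alpha w=\big[(\alpha I-\widetilde H)\widetilde B(\alpha I+\widetilde H)+\alpha I+\widetilde H\big]y .$$

The matrices $\widetilde H$ and $\widetilde B$ satisfy the hypotheses of Lemma 3.1, so $\|(I-\widetilde T)^{-1}\|\le\sqrt\kappa+1$. As in (3.4), each cycle reduces $\|w\|$ by a factor of at least 3. Finally, $\|e\|\le\|w\|$, and initially $\|w\|\le\sqrt\kappa\|x_\star\|$. □

The order $\sqrt\kappa$ cannot be improved by other shifts or other accelerations. Let $P=I$ and $\mathcal V_0=\operatorname{span}\{b\}$. Let $\mathcal V_{k+1}$ be spanned by all vectors $g(S)f(H)v$, where $v\in\mathcal V_k$ and $f,g$ are polynomials. This allows products and solves with arbitrary shifts. The result of $k$ steps of any method above, started from zero, lies in $\mathcal V_k$. The next proof is a chain construction of the kind familiar from oracle complexity; compare [20].

**Proposition 3.4.** *Let $0<\sigma<\gamma$, $k\ge0$ and $q=(\sqrt\kappa-1)/(\sqrt\kappa+1)$. There is a real positive definite system of order $2k+3$, satisfying (3.1) with $P=I$, for which every $v\in\mathcal V_k$ has relative error and relative residual at least $q^{k+1}/\sqrt\kappa$.*

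*Proof.* Put $a=(\gamma+\sigma)/2$ and $a'=(\gamma-\sigma)/2$, so that $a-a'q=\alpha$ and $(a+\alpha)q=a'$. Number the coordinates $0,\dots,2k+2$, and take

$$H=\bigoplus_{j=0}^{k}\begin{pmatrix}a&-a'\\-a'&a\end{pmatrix}\oplus(\alpha),\qquad S=(0)\oplus\bigoplus_{j=0}^{k}\begin{pmatrix}0&\alpha\\-\alpha&0\end{pmatrix},\qquad b=\alpha e_0 .$$

Then $\sigma I\preceq H\preceq\gamma I$, and substitution shows that

$$x_\star=(1,q,q,q^2,q^2,\dots,q^{k+1},q^{k+1})^T.$$

Vectors in $\mathcal V_k$ vanish beyond coordinate $2k$. Hence $\|x_\star-v\|\ge q^{k+1}$ and $\|b-Av\|\ge\sigma q^{k+1}$. It remains to note that $\|x_\star\|^2\le(1+q^2)/(1-q^2)\le\kappa$ and $\|b\|=\sigma\sqrt\kappa$. □

For $\kappa\ge4$ and tolerance $\varepsilon\le1/\kappa$, any such method therefore needs at least $\frac15\sqrt\kappa\ln(1/\varepsilon)-1$ steps in the worst case. Theorems 3.2 and 3.3 match this up to an absolute constant.

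## 4 Optimal Preconditioners

We return to the stationary iteration and let $P$ vary. The shift can be absorbed into $P$, so we set $\alpha=1$ and write $\mathcal L(P)$. The method *terminates in $k$ steps* if $\mathcal L(P)^k=0$.

Throughout this section $A$ is nonsingular and positive semidefinite with $H\ne0$. We use the congruence invariants

$$r=\operatorname{rank}H,\qquad z=\dim\operatorname{null}(S),\qquad d=\dim\mathcal D,$$

where $\mathcal D=\{x\in\operatorname{null}(H):Sx\in\operatorname{range}(H)\}$. Since $\operatorname{null}(H)\cap\operatorname{null}(S)=\{0\}$, we have $z\le r$ and $d\le r$. Put

$$J=\begin{pmatrix}0&1\\-1&0\end{pmatrix},\qquad\Gamma=\begin{pmatrix}1&1\\-1&0\end{pmatrix}.$$

The following normal form is known; see Furtado and Johnson [10]. We include a proof that also covers the real case.

**Lemma 4.1.** *The matrix $A$ is congruent to the direct sum of $I_{r-d}+S_0$, $d$ copies of $\Gamma$, and $S_\infty$. Here $S_0$ and $S_\infty$ are skew-Hermitian, and $S_\infty$ is nonsingular. If $A$ is real, the congruence can be taken real.*

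*Proof.* The space $\mathcal D$ is the radical of the form $y^*Sx$ on $\operatorname{null}(H)$. The form is nondegenerate on a complement of $\mathcal D$ in $\operatorname{null}(H)$, and this complement splits off as $S_\infty$. What remains is congruent to

$$\begin{pmatrix}I_r+S_1&E\\-E^*&0_d\end{pmatrix},$$

where $E$ has full column rank because $A$ is nonsingular.

A unitary change of the first $r$ basis vectors and a change of the last $d$ give $E=(0,\ I_d)^T$. Adding combinations of the last $d$ basis vectors to the first $r$ replaces $S_1$ by $S_1+EF-F^*E^*$, with $F$ arbitrary. This can annihilate the last $d$ rows and columns of $S_1$. □

### 4.1 Real matrices

For real $A$, the matrix $S_0$ is orthogonally similar to $0_z\oplus t_1J\oplus\dots\oplus t_sJ$ with $t_i>0$. The matrix $S_\infty$ is congruent to a direct sum of copies of $J$. Thus the numbers $n,z,d,t_1,\dots,t_s$ determine $A$ up to real congruence, and

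$$r=z+d+2s,\qquad n-r-d\ \text{is even and nonnegative}.\tag{4.1}$$

**Theorem 4.2.** *Let $A$ be nonsingular and positive semidefinite with $H\neq0$. Let $\nu$ be the least positive integer $k$ such that*

$$kr\ge n+d\ \text{ if $k$ is odd},\qquad kr\ge n+z\ \text{ if $k$ is even}.\tag{4.2}$$

*Then $\lceil n/r\rceil\le\nu\le\lceil n/r\rceil+1$, and no Hermitian positive definite $P$ gives termination in fewer than $\nu$ steps. If $A$ is real, some real symmetric positive definite $P$ gives termination in $\nu$ steps.*

*Proof.* The bounds on $\nu$ follow from $z,d\le r$.

*Necessity of (4.2).* Take $P=I$ and suppose that $T^k=0$. Call a sequence $w_0,\dots,w_k$ *admissible* if $w_{j+1}-Uw_j\in\operatorname{range}(H)$ for $0\le j<k$. The admissible sequences with $w_0=0$ form a space of dimension $kr$.

For $\xi\in\mathbf C^n$, put $\xi_j=T^j\xi$ and $\eta_j=(T^*)^{k-j}\xi$. Then

$$\xi_{j+1}=CU\xi_j,\qquad U\eta_j=C\eta_{j+1},\qquad\xi_0=\eta_k=\xi,\qquad\xi_k=\eta_0=0.\tag{4.3}$$

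Both sequences are admissible. The sequences $(\eta_j)$ lead from $0$ to an arbitrary endpoint. So the admissible sequences with $w_0=w_k=0$ form a space of dimension $kr-n$.

Let $\mathcal E=(I+S)\mathcal D$ if $k$ is odd, and $\mathcal E=\operatorname{null}(S)$ if $k$ is even. For $\xi\in\mathcal E$ we have $(I-U)\xi=2S(I+S)^{-1}\xi\in\operatorname{range}(H)$. Hence $w_j=\xi_j+\eta_j-\xi$ is admissible, and it vanishes at both ends. It suffices to show that $\xi\mapsto(w_j)$ is injective on $\mathcal E$.

Suppose that every $w_j$ is zero, and put $g=(U-C)\xi$. Substituting $\eta_j=\xi-\xi_j$ in (4.3) gives $U\xi_j-C\xi_{j+1}=g$. Subtracting and adding $\xi_{j+1}-CU\xi_j=0$, we obtain

$$(I+C)(U\xi_j-\xi_{j+1})=g,\qquad(I-C)(U\xi_j+\xi_{j+1})=g .$$

Take alternating sums over $0\le j<k$. With $y=\sum_{j<k}(-1)^j\xi_j$, this yields

$$(I+C)\big((I+U)y-\xi\big)=\chi g,\qquad(I-C)\big((U-I)y+\xi\big)=\chi g,\tag{4.4}$$

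where $\chi=1$ for odd $k$ and $\chi=0$ for even $k$.

If $k$ is even, then $U\xi=\xi$, and the first equation gives $y=\xi/2$. The second then gives $H\xi=0$. As $S\xi=0$ also, $\xi=0$.

If $k$ is odd, then $x=(I+U)\xi/2$ lies in $\mathcal D$, so $Cx=x$. The first equation becomes $(I+C)(I+U)y=2x=(I+C)x$, so again $y=\xi/2$. The second gives $g=(I-C)x=0$. Since $U-C$ is invertible by (2.1), $\xi=0$.

*Construction for real $A$.* Let $\Omega$ be a real orthogonal matrix that does not have $(-1)^j$ as an eigenvalue. On vectors with $j$ blocks, define

$$U(v_1,\dots,v_j)=(\Omega v_j,v_1,\dots,v_{j-1}),\qquad C(v_1,\dots,v_j)=(0,v_2,\dots,v_j).$$

Then $(CU)^j=0$, and $I+U$ is invertible. The real matrix

$$A'=(I-C)+(I-U)(I+U)^{-1}$$

is positive semidefinite, and its matrices from Section 2 are these $C$ and $U$. By (2.1) it is nonsingular. With preconditioner $I$, the method for $A'$ terminates in $j$ steps. We use three types of such matrices.

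(i) $\Omega=1$ and $j$ is odd. The Hermitian part has rank 1, and (4.1) forces $z=1$, $d=0$.

(ii) $\Omega=-1$ and $j$ is even. Now (4.1) forces $d=1$, $z=0$.

(iii) $\Omega$ is the plane rotation through $2\arctan t$, where $t>0$, and $j\ge1$ is arbitrary. If $\Omega y=\omega y$ and $v=(y,\dots,y)$, then $(U-C)v=\omega(I-CU)v$. By (2.1), $A'^{-1}A'^*$ therefore has the nonreal eigenvalues $(1\pm it)/(1\mp it)$. This spectrum is a congruence invariant. In the normal form, only a summand $I+tJ$ contributes these eigenvalues. Since the Hermitian part has rank 2, we get $s=1$, $t_1=t$ and $z=d=0$.

Take $z$ summands of type (i), $d$ of type (ii), and one of type (iii) for each $t_i$, all with $j\le\nu$. This is possible, because $\nu=1$ forces $d=0$. The total order can be raised in steps of 2 from $r+d$ up to $\nu r-d$ if $\nu$ is odd, and up to $\nu r-z$ if $\nu$ is even. By (4.1) and (4.2), we can make it equal to $n$.

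The resulting direct sum $A''$ has the same invariants as $A$. Hence $A=X^TA''X$ for a real nonsingular $X$, and $P=X^TX$ gives $\mathcal L(P)^\nu=0$. □

For a positive definite matrix, $\nu=1$. For $\begin{pmatrix}B&E\\-E^T&0\end{pmatrix}$ with $B$ symmetric positive definite and $E$ of full column rank, $\nu=2$, in agreement with [6]. For $A=I_2\oplus J$ we have $n/r=2$ but $\nu=3$.

The optimal $P$ is dense in general. Like the ideal preconditioners of [13], it shows what can be achieved and is not meant as a cheap solver.

### 4.2 Complex matrices

Assume that $N:=n-r\ge1$. Over $\mathbf C$, the matrix $I+S_0$ is congruent to $\operatorname{Diag}(e^{i\theta_j})$ with $|\theta_j|<\pi/2$. The matrix $S_\infty$ is congruent to $iI_{n_+}\oplus(-iI_{n_-})$, and $N=n_++n_-+d$.

The *phases* $\varphi_1\le\dots\le\varphi_n$ of $A$ are the $\theta_j$, together with $n_++d$ copies of $\pi/2$ and $n_-+d$ copies of $-\pi/2$. Write $\operatorname{Im}B=(B-B^*)/(2i)$. Inspection of the summands shows that, for $|t|<\pi/2$,

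$$\operatorname{Im}(e^{-it}A)\ \text{ has }\ \#\{\varphi_j>t\}\ \text{ positive and }\ \#\{\varphi_j<t\}\ \text{ negative eigenvalues}.\tag{4.5}$$

In particular, the phases are well defined.

For a nonsingular positive semidefinite $B$, let $\Phi(B)$ be the sum of the arguments of its eigenvalues, each taken in $[-\pi/2,\pi/2]$. This function is continuous and equals $\arg\det B$ modulo $2\pi$. Since $GL_n(\mathbf C)$ is connected, it is invariant under congruence. Hence $\Phi(A)=\sum_j\varphi_j$.

The next lemma belongs to the theory of eigenvalues under congruence [10, 12]. We give a direct proof.

**Lemma 4.3.** *Let $B$ be nonsingular and positive semidefinite of order $N$, with $B+B^*\ne0$. Then $B$ is congruent to a triangular matrix whose diagonal entries all equal $e^{i\beta}$, where $\beta=\Phi(B)/N$.*

*Proof.* The trace of $B$ has positive real part, so $|\beta|<\pi/2$. Let $F=\operatorname{Im}(e^{-i\beta}B)$. If $F=0$, as is the case when $N=1$, then $e^{-i\beta}B$ is Hermitian positive definite and we are done.

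Otherwise $F$ is indefinite. Indeed, if $F$ were semidefinite, the arguments of all eigenvalues of $B$ would lie on one side of $\beta$. Since $\operatorname{tr}F\neq0$, at least one would differ from $\beta$, contradicting the definition of $\beta$.

The cone $\{y:y^*Fy=0\}$ thus contains a real hypersurface, and it is not covered by two proper complex subspaces. Let $\mathcal N=\operatorname{null}(B+B^*)$. The hyperplane $\mathcal Y=\{x:y^*Bx=0\}$ is contained in $\mathcal N$ for at most one direction $y$. Choose $y$ in the cone, outside $\mathcal N$ and not in that direction, and scale it so that $y^*By=e^{i\beta}$.

In a basis consisting of $y$ and vectors of $\mathcal Y$, the form of $B$ is block triangular with diagonal blocks $e^{i\beta}$ and $B'$. The matrix $B'$ satisfies the hypotheses of the lemma, and $\Phi(B')=(N-1)\beta$. Induction finishes the proof. □

Call a Hermitian positive definite $P$ a *completion of $H$* if $P^{-1}H$ is a projection. This is the natural extension of the choice $P=H$, and the preconditioners constructed in Theorem 4.2 are of this kind. Define

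$$\Phi_-=\varphi_1+\dots+\varphi_N,\qquad\Phi_+=\varphi_{r+1}+\dots+\varphi_n,\qquad\delta=\frac{\max\{0,\Phi_-,-\Phi_+\}}N .$$

**Theorem 4.4.** *Let $A$ be nonsingular and positive semidefinite with $1\le r<n$.*

*(a) Every Hermitian positive definite $P$ satisfies*

$$2n\arctan\rho(\mathcal L(P))>|\Phi(A)|-r\pi/2 .$$

*(b) The infimum of $\rho(\mathcal L(P))$ over all completions $P$ of $H$ equals $\tan(\delta/2)$.*

*(c) If $\Phi_-<0<\Phi_+$, some completion gives finite termination.*

*Proof.* If $|\lambda|\le\rho\le1$ and $\lambda\ne\pm1$, then $\tau=(1-\lambda)/(1+\lambda)$ satisfies

$$|\arg\tau|\le2\arctan\rho.\tag{4.6}$$

Also, $\tau=e^{i\beta}$ corresponds to $|\lambda|=\tan(|\beta|/2)$.

(a) Take $P=I$. The eigenvalues of $HS$ are those of $H^{1/2}SH^{1/2}$. They have the form $i\mu_j$ with $\mu_j$ real, and at most $r$ are nonzero. By (2.1), the eigenvalues $\lambda_j$ of $T$ differ from $\pm1$, and the corresponding $\tau_j$ have product $\det A/\det(I+HS)$. Thus

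$$\sum_j\arg\tau_j+\sum_j\arctan\mu_j-\Phi(A)\in2\pi\mathbf Z .$$

The left side is continuous along the path $(1-t)A+tI$, $0\le t\le1$, and it vanishes at $I$. So it vanishes at $A$. Now use (4.6) and $|\sum_j\arctan\mu_j|<r\pi/2$.

(b) and (c). A completion is specified by two independent choices. One is a complement $\mathcal X$ of $\operatorname{null}(H)$, which is $P$-orthogonal to $\operatorname{null}(H)$ and on which the forms of $P$ and $H$ agree. The other is an inner product on $\operatorname{null}(H)$. In an adapted $P$-orthonormal basis,

$$H=I_r\oplus0,\qquad A=\begin{pmatrix}A_{11}&E\\-E^*&S_2\end{pmatrix},\qquad G:=S_2+E^*A_{11}^{-1}E .$$

Here $C=0\oplus I_N$, and the trailing block of $(I+S)^{-1}$ is $(I+G)^{-1}$. Therefore

$$T=\begin{pmatrix}0&0\\ *&(I-G)(I+G)^{-1}\end{pmatrix}.\tag{4.7}$$

Congruence by $\begin{pmatrix}I&-A_{11}^{-1}E\\0&I\end{pmatrix}$ makes $A$ block triangular with diagonal blocks $A_{11}$ and $G$. So $G$ is nonsingular and positive semidefinite, and $\Phi(G)=\Phi(A)-\Phi(A_{11})$. By (4.6) and (4.7),

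$$\rho(\mathcal L(P))\ge\tan\frac{|\Phi(G)|}{2N}.\tag{4.8}$$

Changing the inner product on $\operatorname{null}(H)$ replaces $G$ by an arbitrary congruent matrix. If $E\ne0$, then $G+G^*\ne0$, and Lemma 4.3 provides an inner product for which (4.8) is an equality.

It remains to find the range of $\Phi(G)$ as $\mathcal X$ varies. The complements $\mathcal X$ form a complex affine space of positive dimension. At most one of them has $E=0$, because this forces $\mathcal X=(S\operatorname{null}(H))^\perp$. The others form a connected dense set, on which the values of $\Phi(G)$ fill an interval. We show that the closure of this interval is $[\Phi_-,\Phi_+]$.

Restricting a Hermitian form cannot increase its numbers of positive or negative eigenvalues. By (4.5), $\Phi(A_{11})$ therefore lies between the sums of the $r$ smallest and of the $r$ largest phases of $A$. Equivalently, $\Phi_-\le\Phi(G)\le\Phi_+$.

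To approach $\Phi_-$, choose in each summand $\Gamma$ the vector $v=(1,iy)^T$ with $y$ large, for which $v^*\Gamma v=1+2iy$. Add the basis vectors of the $r-d$ scalar summands with the largest phases. The compression of $A$ to the span of these vectors is diagonal and nonsingular, and its $\Phi$ tends to the sum of the $r$ largest phases. Complements of $\operatorname{null}(H)$ are dense among $r$-dimensional subspaces, so $\Phi(G)$ comes arbitrarily close to $\Phi_-$.

The endpoint $\Phi_+$ is treated symmetrically. This proves (b) and (c). □

**Corollary 4.5.** *Let $A$ be nonsingular and positive semidefinite with $1\le r\le(n+1)/3$. Some Hermitian positive definite $P$ gives finite termination if and only if $|\Phi(A)|<r\pi/2$. Moreover, with $\Delta=\max\{0,|\Phi(A)|-r\pi/2\}$,*

$$\tan\frac\Delta{2n}\le\inf_{P\succ0}\rho(\mathcal L(P))\le\tan\frac\Delta{2(n-r)} .$$

*Proof.* After complex conjugation we may assume that $n_+\ge n_-$. Then $\Phi(A)>-r\pi/2$. From $N\ge2r-1$ we get $n_++d\ge r$. So the $r$ largest phases equal $\pi/2$, and $\Phi_-=\Phi(A)-r\pi/2$.

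The $N$ largest phases consist of $n_++d$ copies of $\pi/2$ and $n_-$ others, so $\Phi_+\ge0$. Equality would require that $d=0$, that $n_-=n_+\ge1$, and that all those others equal $-\pi/2$. But the largest of them would then be one of the $\theta_j$. Thus $\Phi_+>0$ and $\delta=\Delta/N$, and Theorem 4.4 gives all the assertions. □

**Example 4.6.** For $A=\operatorname{Diag}(1,i,\dots,i)$, every preconditioner and every shift give

$$\rho(\mathcal L)>\tan\Big(\frac\pi4-\frac\pi{2n}\Big)=1-\frac\pi n+O(n^{-2}).$$

Yet $\kappa=1$ for $P=I$, so the accelerated methods of Section 3 converge at a rate independent of $n$.

For complex $A$ with $\delta>0$, these results only bound the infimum over all $P$. We have not determined its exact value.

## 5 Applications

Consider the block tridiagonal matrices of [4] with Hermitian diagonal blocks,

$$A=\begin{pmatrix}A_1&E_1&&\\-E_1^*&A_2&\ddots&\\&\ddots&\ddots&E_{\ell-1}\\&&-E_{\ell-1}^*&A_\ell\end{pmatrix},\qquad\ell\ge2.\tag{5.1}$$

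We assume that:

- $A_1$ is Hermitian positive definite;
- $A_2,\dots,A_\ell$ are Hermitian positive semidefinite;
- $\operatorname{null}(A_{j+1})\cap\operatorname{null}(E_j)=\{0\}$ for $j=1,\dots,\ell-1$.

Then the Schur complements $\Sigma_1=A_1$ and $\Sigma_{j+1}=A_{j+1}+E_j^*\Sigma_j^{-1}E_j$ are positive definite. Put $\Sigma=\operatorname{Diag}(\Sigma_1,\dots,\Sigma_\ell)$. PHSS with a block diagonal $P$ is the block PHSS method of [4].

**Corollary 5.1.** *Under these assumptions, suppose that $c_1\Sigma\preceq P\preceq c_2\Sigma$ with $c_1>0$. Then Theorems 3.2 and 3.3 apply with*

$$\gamma=\frac1{c_1},\qquad\sigma=\frac1{(\ell+\frac12)c_2}.$$

*A cycle thus has $O(\sqrt{\ell c_2/c_1})$ steps, whatever the sizes and entries of the blocks.*

*Proof.* Clearly $H\preceq\Sigma$. Changing the sign of every second block row turns $A$ into a Hermitian block tridiagonal matrix with diagonal blocks $(-1)^{j-1}A_j$. Sogn and Zulehner [16] proved that such a matrix, after symmetric scaling by $\Sigma^{-1/2}$, has smallest singular value at least $2\sin\frac\pi{4\ell+2}$. This number is at least $1/(\ell+\frac12)$.

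The sign changes do not affect singular values. Passing from $\Sigma$ to $P$ divides the bound on $\widehat H$ by $c_1$ and the bound on the smallest singular value by $c_2$. □

When only the first diagonal block is nonzero, termination is possible with a block diagonal $P$.

**Theorem 5.2.** *In (5.1), let $A_2,\dots,A_\ell$ be zero, so that every $E_j$ has full column rank. Then some block diagonal $P$ gives termination in $\ell$ steps with $\alpha=1$. If all $E_j$ are square, one may take $P=\operatorname{Diag}(\alpha_1\Sigma_1,\dots,\alpha_\ell\Sigma_\ell)$ with*

$$\alpha_1=1,\qquad\alpha_2=\frac1{\ell-1},\qquad\alpha_{j+1}\alpha_{j+2}=\frac{4j^2-1}{(\ell-1)^2-j^2}\quad(1\le j\le\ell-2).\tag{5.2}$$

*In that case no preconditioner, block diagonal or not, gives termination in fewer steps.*

*Proof.* The matrices $F_j=\Sigma_j^{-1/2}E_j\Sigma_{j+1}^{-1/2}$ have orthonormal columns. Choose orthonormal bases from the last block backwards, extending at each stage the image under $F_j$ of the basis of block $j+1$. Then $\Sigma^{-1/2}A\Sigma^{-1/2}$ becomes a direct sum of scalar matrices of the form (5.1), with $A_1=1$, the other $A_j=0$, and all $E_j=1$. Their orders are at most $\ell$, and all equal $\ell$ if the $E_j$ are square.

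A summand of order 1 needs no scaling. On a summand of order $M+1\ge2$, use the diagonal weights (5.2) with $M$ in place of $\ell-1$. This is a completion. The matrix in (4.7) is $G=b_1e_1e_1^T+S_2$, where $S_2$ is skew-symmetric tridiagonal with squared off-diagonal entries $b_2,\dots,b_M$, and

$$b_1=M,\qquad b_{j+1}=\frac{M^2-j^2}{4j^2-1}.$$

We use the classical terminating continued fraction (see [19])

$$\cfrac{b_1}{t+\cfrac{b_2}{t+\cdots+\cfrac{b_M}{t}}}=\frac{(t+1)^M-(t-1)^M}{(t+1)^M+(t-1)^M}.$$

Its left side is $b_1e_1^T(tI+S_2)^{-1}e_1$. Hence

$$\frac{\det(tI+G)}{\det(tI+S_2)}=\frac{2(t+1)^M}{(t+1)^M+(t-1)^M}.$$

The right side is in lowest terms, so $\det(tI+G)=(t+1)^M$. By (4.7), the iteration matrix of this summand is nilpotent. Its order is at most $\ell$, so its $\ell$th power vanishes. Transforming the weights back gives the required block diagonal $P$.

If the $E_j$ are square, then $n/r=\ell$, and the last assertion follows from Theorem 4.2. □

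## References

[1] F. Achleitner, A. Arnold and V. Mehrmann, Hypocoercivity and hypocontractivity concepts for linear dynamical systems, *Electron. J. Linear Algebra*, 39(2023), 33-61.

[2] D. Applegate, O. Hinder, H. Lu and M. Lubin, Faster first-order primal-dual methods for linear programming using restarts and sharpness, *Math. Program.*, 201(2023), 133-184.

[3] Z.-Z. Bai and G.H. Golub, Accelerated Hermitian and skew-Hermitian splitting iteration methods for saddle-point problems, *IMA J. Numer. Anal.*, 27(2007), 1-23.

[4] Z.-Z. Bai, G.H. Golub and C.-K. Li, Convergence properties of preconditioned Hermitian and skew-Hermitian splitting methods for non-Hermitian positive semidefinite matrices, *Math. Comp.*, 76(2007), 287-298.

[5] Z.-Z. Bai, G.H. Golub and M.K. Ng, Hermitian and skew-Hermitian splitting methods for non-Hermitian positive definite linear systems, *SIAM J. Matrix Anal. Appl.*, 24(2003), 603-626.

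[6] Z.-Z. Bai, G.H. Golub and J.-Y. Pan, Preconditioned Hermitian and skew-Hermitian splitting methods for non-Hermitian positive semidefinite linear systems, *Numer. Math.*, 98(2004), 1-32.

[7] M. Benzi, M.J. Gander and G.H. Golub, Optimization of the Hermitian and skew-Hermitian splitting iteration for saddle-point problems, *BIT*, 43(2003), 881-900.

[8] M. Benzi and G.H. Golub, A preconditioner for generalized saddle point problems, *SIAM J. Matrix Anal. Appl.*, 26(2004), 20-41.

[9] A. Chambolle and T. Pock, A first-order primal-dual algorithm for convex problems with applications to imaging, *J. Math. Imaging Vision*, 40(2011), 120-145.

[10] S. Furtado and C.R. Johnson, Spectral variation under congruence for a nonsingular matrix with 0 on the boundary of its field of values, *Linear Algebra Appl.*, 359(2003), 67-78.

[11] P. Giselsson, Tight global linear convergence rate bounds for Douglas–Rachford splitting, *J. Fixed Point Theory Appl.*, 19(2017), 2241-2270.

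[12] A. Horn and R. Steinberg, Eigenvalues of the unitary part of a matrix, *Pacific J. Math.*, 9(1959), 541-550.

[13] M.F. Murphy, G.H. Golub and A.J. Wathen, A note on preconditioning for indefinite linear systems, *SIAM J. Sci. Comput.*, 21(2000), 1969-1972.

[14] D. O'Connor and L. Vandenberghe, On the equivalence of the primal-dual hybrid gradient method and Douglas–Rachford splitting, *Math. Program.*, 179(2020), 85-108.

[15] V. Simoncini and M. Benzi, Spectral properties of the Hermitian and skew-Hermitian splitting preconditioner for saddle point problems, *SIAM J. Matrix Anal. Appl.*, 26(2004), 377-389.

[16] J. Sogn and W. Zulehner, Schur complement preconditioners for multiple saddle point problems of block tridiagonal form with application to optimization problems, *IMA J. Numer. Anal.*, 39(2019), 1328-1359.

[17] N. Spillane, Hermitian preconditioning for a class of non-Hermitian linear systems, arXiv:2304.03546, 2023.

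[18] K. van Treek, J.F. Peña, J.C. Vera and L.F. Zuluaga, Linear convergence and error bounds for optimization without strong convexity, arXiv:2510.27540, 2025.

[19] H.S. Wall, Analytic Theory of Continued Fractions, *Van Nostrand*, New York, 1948.

[20] B. Woodworth and N. Srebro, Tight complexity bounds for optimizing composite objectives, *Advances in Neural Information Processing Systems*, 29(2016).
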